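# The Modal Logics of Intensional Groups on Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Yang's term-modal language with assignment operators, a formula $\phi(x)$ selects a group of living agents at each facet of a simplicial model, and so defines a distributed knowledge operator $\mathsf K_\phi$. The schemes that this operator validates on all simplicial models with $n$ agents form a normal modal logic. We ask which logics arise in this way. We characterize the groups with positive introspection and those with negative introspection, and show that either the symmetry axiom or the convergence axiom forces all of $\mathbf{S5}$. The logic of a positively introspective group lies between $\mathbf{S4}\oplus\mathsf{bd}_k$ and $\mathbf{S4.1}\oplus\mathsf{bd}_k$ for a unique $k\le n+1$, where $\mathsf{bd}_k$ bounds the depth by $k$. Such groups have exactly 4 logics when $n=1$, exactly 12 when $n=2$, and infinitely many when $n\ge3$. Finally, for arbitrary groups, it is decidable whether the logic of one is included in the logic of another.

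## 1 Introduction

*Simplicial complexes* represent epistemic situations by taking local states as vertices and global states as facets [6]. Yang [15] recently introduced a term-modal language for *impure* complexes, where agents may be dead. Its open formulas define *intensional groups*, whose members vary from facet to facet, and it can express the distributed knowledge $\mathsf K_\phi$ of the agents satisfying $\phi(x)$.

Each agent is fully introspective, but a group need not be. For example, let $p$ mean "has received the message", and consider two facets $F$ and $G$ that share an $a$-vertex:

$$b\ \overset{F}{\text{———}}\ a^{p}\ \overset{G}{\text{———}}\ b^{p}$$

At $F$ the only recipient is $a$, so the recipients do not know that $b$ has the message. Yet they consider $G$ possible, and at $G$ the recipients do know it. So negative introspection fails.

What logic do the recipients have instead? One might expect $\mathbf{S4}$, or one of the systems between $\mathbf{S4}$ and $\mathbf{S5}$ discussed in epistemology, such as $\mathbf{S4.2}$ [10, 14]. More generally, *which modal logics are logics of intensional groups?*

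Non-rigid groups go back to Moses and Tuttle [11] and to Grove and Halpern [8], who connect introspection with knowing one's own name. Distributed knowledge for group names is axiomatized in [3], and structured names are treated in [4]. In these logics of names, the model supplies the extension of a name. Here the extension is computed from a formula, and the logic depends on that formula. The closest results are in [15, Section 5]. There it is shown that $\mathsf K_\phi$ is normal and factive, and that it is positively introspective if each member knows of their own membership. For negative introspection, the only examples given are groups that, throughout a model, contain nobody or all living agents.

For validity over all simplicial models with $n$ agents, we prove the following.

1. A group is negatively introspective exactly when it has distributed knowledge of its own extension. The axioms $\mathsf B$ and $\mathsf{.2}$ are each equivalent to this. Both kinds of introspective group have a syntactic normal form.
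2. Positive introspection forces a law of bounded depth. It places the logic between $\mathbf{S4}\oplus\mathsf{bd}_k$ and $\mathbf{S4.1}\oplus\mathsf{bd}_k$ for some $k\le n+1$. The recipients above have the least such logic, which we axiomatize.
3. Positively introspective groups have 4 logics for one agent, 12 for two, and infinitely many for three or more.
4. Inclusion between the logics of two arbitrary groups is decidable.

In particular, none of $\mathbf{KTB}$, $\mathbf{S4}$, $\mathbf{S4.2}$, $\mathbf{S4.3}$ and $\mathbf{S4.4}$ is the logic of a group.

The second result has a relative in polyhedral semantics, where Bezhanishvili, Marra, McNeill and Pedrini [2] show that bounded depth captures dimension. Our depth bound has the same source, namely the length of chains of faces. The additional work is to show that no defining formula can impose further laws outside $\mathbf{S4.1}\oplus\mathsf{bd}_k$. We borrow several standard tools: bisimilar covers and unravelings (see [12]), Jankov–Fine formulas (see [5]), and additive secret sharing.

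Section 2 defines group logics. Sections 3 to 6 present the four results in order, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Language, Semantics and Group Logics

Fix a set $\mathbf A$ of $n\ge1$ agents, and countably infinite sets of variables and unary predicates. The language and semantics are those of [15].

**Definition 2.1 (Language).** Formulas are given by
$$\phi::=p_x\mid\top\mid\neg\phi\mid(\phi\wedge\phi)\mid[x:=a]\phi\mid\mathsf K_X\alpha .$$
Here $a\in\mathbf A$, $X$ is a finite set of variables, and $\alpha$ is a *sentence*, that is, a formula without free variables. The operator $[x:=a]$ binds $x$, and its dual is $\langle x:=a\rangle$. The free variables of $\mathsf K_X\alpha$ are the members of $X$.

**Definition 2.2 (Semantics).** A *simplicial model* $\mathcal C$ consists of a non-empty simplicial complex, a coloring $\chi$ of its vertices by agents that is injective on faces, and a set $\ell(p)$ of vertices for each predicate $p$. Maximal faces are *facets*, and the agents in $\chi[F]$ are *alive* at the facet $F$. If $\sigma$ assigns living agents to the free variables, then:

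- $F,\sigma\Vdash p_x$ iff $\sigma(x)\in\chi[F\cap\ell(p)]$;
- $F,\sigma\Vdash[x:=a]\phi$ iff $a\notin\chi[F]$ or $F,\sigma[x\mapsto a]\Vdash\phi$;
- $F,\sigma\Vdash\mathsf K_X\alpha$ iff $G\Vdash\alpha$ for all facets $G$ with $\sigma[X]\subseteq\chi[F\cap G]$.

We count $\emptyset$ as a face, and we specify complexes by listing their facets. Write $\mathsf e_a$ for $\langle x:=a\rangle\top$ and $p_a$ for $\langle x:=a\rangle p_x$. For $A=\{a_1,\dots,a_k\}$, write $\mathsf K_A\alpha$ for $[x_1:=a_1]\cdots[x_k:=a_k]\mathsf K_{\{x_1,\dots,x_k\}}\alpha$, with dual $\widehat{\mathsf K}_A$. Note that $\mathsf K_\emptyset$ is the universal modality.

**Fact 2.3.**

(i) Every sentence is effectively equivalent to a *normal form*, built from $\top$, $\mathsf e_a$ and $p_a$ by Boolean connectives and the operators $\mathsf K_A$.

(ii) Satisfiability of sentences is decidable and compact, and every satisfiable sentence has a finite model.

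Part (i) is [15, Proposition 4.4]. Part (ii) follows from a translation into the guarded fragment, given in Appendix A.1.

A *group* is a formula $\phi$ with no free variable other than $x$. Its *group face* $F^\phi$ at a facet $F$ is the set of vertices of $F$ whose agents satisfy $\phi$ at $F$. The facet is *full* if $F^\phi=F$. Two groups are *equivalent* if they always have the same group face. Following [15], put
$$\phi!(A)=\bigwedge_{a\in A}\langle x:=a\rangle\phi\wedge\bigwedge_{b\notin A}[x:=b]\neg\phi,\qquad \mathsf K_\phi\alpha=\bigwedge_{A\subseteq\mathbf A}\big(\phi!(A)\to\mathsf K_A\alpha\big).$$
Then $\mathsf K_\phi$ is the box of the reflexive relation
$$F\mathrel{R_\phi}G\iff F^\phi\subseteq G.$$
The facets of $\mathcal C$ with this relation form the *$\phi$-frame* $\mathfrak F_\phi(\mathcal C)$.

**Definition 2.4 (Group Logic).** A *$\phi$-instance* of a unimodal formula is obtained by substituting sentences for its letters and $\mathsf K_\phi$ for $\Box$. The *logic* $L(\phi)$ is the set of unimodal formulas all of whose $\phi$-instances are valid.

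We use the usual Kripke frame terminology [5]. A *bounded morphism* is a map $f$ with $f[R(w)]=R'(f(w))$ for all $w$, and it need not be onto. An *endpoint* is a point that sees only itself. Full facets are endpoints.

**Definition 2.5 (Cover).** Given a group $\phi$, a *cover* $\pi:\mathcal C'\to\mathcal C$ is a map on vertices such that:

- $\pi$ preserves colors and the truth values of the predicates in $\phi$, and sends facets to facets;
- if $Y$ is a face of $\mathcal C'$ and $G\supseteq\pi[Y]$ is a facet of $\mathcal C$, then some facet $G'\supseteq Y$ has $\pi[G']=G$.

A facet $G'$ with $\pi[G']=G$ is a *lift* of $G$. The *blow-up* $m\mathcal C$ is the cover whose facets are the graphs of all functions from a facet of $\mathcal C$ to $\{0,\dots,m-1\}$.

**Lemma 2.6.**

(i) A facet and its lifts satisfy the same sentences in the predicates of $\phi$. Hence a cover induces a bounded morphism of $\mathfrak F_\phi(\mathcal C')$ onto $\mathfrak F_\phi(\mathcal C)$.

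(ii) Let $m\ge2$, and let $F$ be a facet of $m\mathcal C$. Then $\bigcap R_\phi(F)=F^\phi$. If $F$ is not full, at least $m$ facets have group face $F^\phi$. In particular, the endpoints of $\mathfrak F_\phi(m\mathcal C)$ are its full facets.

*Proof.* (i) Use induction on normal forms. For $\mathsf K_A$, apply the lifting condition to the $A$-colored part of the current facet. Lifting from the group face gives the back condition, and lifting from $\emptyset$ gives surjectivity.

(ii) Changing the index of a vertex in $F\setminus F^\phi$ gives another facet. By (i), it has the same group face. $\Box$

Predicates live on vertices, so arbitrary valuations on facets are not directly available. The next lemma shows that they can be recovered. Its proof is in Appendix A.2.

**Lemma 2.7.**

(i) $L(\phi)$ is the logic of all $\phi$-frames, and also the logic of the finite ones. In particular, it is a normal extension of $\mathbf{KT}$.

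(ii) Suppose a finite frame $\mathfrak G$ validates $L(\phi)$. Then each point of $\mathfrak G$ is in the range of a bounded morphism from a generated subframe of a $\phi$-frame to $\mathfrak G$.

## 3 Introspection and Collapse

Consider the axioms
$$\mathsf 4:\ \Box q\to\Box\Box q,\qquad \mathsf 5:\ \neg\Box q\to\Box\neg\Box q,\qquad \mathsf B:\ q\to\Box\Diamond q,\qquad \mathsf{.2}:\ \Diamond\Box q\to\Box\Diamond q.$$
The last one says that any two successors of a point have a common successor. We call $\phi$ *positively introspective* if $\mathsf 4\in L(\phi)$, and *negatively introspective* if $\mathsf 5\in L(\phi)$.

For a group $\psi$, define the sentences
$$\mathsf{inc}_\psi=\bigvee_A\Big(\psi!(A)\wedge\mathsf K_A\bigvee_{B\supseteq A}\psi!(B)\Big),\qquad \mathsf{ext}_\psi=\bigvee_A\big(\psi!(A)\wedge\mathsf K_A\,\psi!(A)\big).$$
The first holds at $F$ iff $F^\psi\subseteq G^\psi$ for all $G\in R_\psi(F)$: the members jointly know that they are members. The second holds iff $F^\psi=G^\psi$ for all such $G$: they also know that nobody else is a member. Let
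$$\psi^{+}=\psi\vee\neg\mathsf{inc}_\psi,\qquad \psi^{=}=\psi\vee\neg\mathsf{ext}_\psi .$$
These groups call in all living agents whenever the $\psi$-agents lack the relevant knowledge.

**Theorem 3.1.** For any group $\phi$, the following are equivalent:

(a) $\mathsf 4\in L(\phi)$;

(b) $\mathsf{inc}_\phi$ is valid;

(c) $\phi$ is equivalent to $\psi^+$ for some group $\psi$.

*Proof.* (a)⇒(b). By Lemma 2.6, it suffices to consider models $2\mathcal C$. By Lemma 2.7, $R_\phi$ is transitive there. Suppose $F\mathrel{R_\phi}G$ and $v\in F^\phi\setminus G^\phi$. Flip the index of $v$ in $G$ to obtain $G'$. Then $G\mathrel{R_\phi}G'$ but $F^\phi\not\subseteq G'$, a contradiction.

(b)⇒(c). Take $\psi=\phi$.

(c)⇒(a). Let $F\mathrel{R_\phi}G$. If $\mathsf{inc}_\psi$ holds at $F$, then $F^\phi=F^\psi\subseteq G^\psi\subseteq G^\phi$. Otherwise $F$ is full, so $G=F$. In both cases $R_\phi(G)\subseteq R_\phi(F)$. $\Box$

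**Theorem 3.2.** For any group $\phi$, the following are equivalent:

(a) $\mathsf 5\in L(\phi)$;

(b) $\mathsf B\in L(\phi)$;

(c) $\mathsf{.2}\in L(\phi)$;

(d) $\mathsf{ext}_\phi$ is valid;

(e) $\phi$ is equivalent to $\psi^=$ for some group $\psi$.

When they hold, $L(\phi)$ is $\mathbf{Triv}=\mathbf{KT}\oplus(q\to\Box q)$ if $\phi$ is equivalent to $\top$, and $\mathbf{S5}$ otherwise.

*Proof.* The implications (a)⇒(b)⇒(c) hold in every normal extension of $\mathbf{KT}$.

(c)⇒(d). Work in $2\mathcal C$, and let $F\mathrel{R_\phi}G$. Suppose $v\in G^\phi\setminus F^\phi$, and flip the index of $v$ in $G$ to obtain $G'$. Then $F\mathrel{R_\phi}G'$. The group faces of $G$ and $G'$ contain different vertices of the same color, so $G$ and $G'$ have no common successor. This contradicts (c).

Thus $F\mathrel{R_\phi}G$ always implies $G^\phi\subseteq F^\phi$. It therefore implies $G\mathrel{R_\phi}F$, and hence also $F^\phi\subseteq G^\phi$.

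(d)⇒(e). Take $\psi=\phi$.

(e)⇒(a). Let $F\mathrel{R_\phi}G$. If $\mathsf{ext}_\psi$ holds at $F$, then $G^\psi=F^\psi$, so $\mathsf{ext}_\psi$ holds at $G$ as well. Otherwise $G=F$. In both cases $G^\phi=F^\phi$, so $R_\phi$ is an equivalence relation.

For the last claim, if all facets of all models are full, then $R_\phi$ is always the identity. Otherwise, Lemma 2.6(ii) gives arbitrarily large equivalence classes, and their logic is $\mathbf{S5}$. $\Box$

This supplies the non-trivial negatively introspective groups sought in [15]. For example, consider $(p_x)^=$ on a two-agent path $v_0v_1v_2v_3$ where only $v_1$ has $p$. The first two edges have group face $\{v_1\}$, and the third is full. So the relation is neither universal nor the identity. Moreover, $v_2$ belongs to the group at one of its edges and not at the other. Hence the sufficient condition of [15, Lemma 5.1], that members individually know of their membership, is not necessary.

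## 4 Positive Introspection and Bounded Depth

Let $\phi$ be positively introspective. By Theorem 3.1,
$$F\mathrel{R_\phi}G\iff F^\phi\subseteq G^\phi. \tag{1}$$
So $\phi$-frames are preorders, and their clusters correspond to group faces.

In a preorder, write $w<v$ if $w$ sees $v$ but not conversely. The *depth* of $w$ is the largest number of points in a $<$-chain starting at $w$. The depth of a frame is the largest depth of its points. A cluster is *final* if its points have depth 1.

Define $\mathsf{bd}_k$ and $\mathsf{bd}^*_k$ by the same recursion
$$\theta_{k+1}=\Diamond(\Box q_{k+1}\wedge\neg\theta_k)\to q_{k+1},$$
starting from $\mathsf{bd}_0=\bot$ and $\mathsf{bd}^*_0=q_0\to\Box q_0$. The formula $\theta_{k+1}$ is refutable at $w$ iff $\theta_k$ is refutable at some $v>w$. Hence, on preorders:

- $\mathsf{bd}_k$ says that the depth is at most $k$;
- $\mathsf{bd}^*_k$ says that every chain $w_0<\dots<w_k$ ends in an endpoint.

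Also $\mathsf{bd}_{k+1}\in\mathbf{S4}\oplus\mathsf{bd}^*_k$. Indeed, $\neg q_1\to\Box\neg q_1$ implies $\mathsf{bd}_1$ in $\mathbf{KT}$, and the recursion is monotone in $\theta_k$.

The logic $\mathbf{S4.1}$ adds $\Box\Diamond q\to\Diamond\Box q$ to $\mathbf{S4}$. A preorder of finite depth validates it iff every point sees an endpoint. We use Segerberg's theorem [13, 5]: *every normal logic containing some $\mathbf{S4}\oplus\mathsf{bd}_k$ is the logic of its finite rooted frames.*

**Theorem 4.1.** For every positively introspective group $\phi$, there is a unique $k$ with $1\le k\le n+1$ such that
$$\mathbf{S4}\oplus\mathsf{bd}_k\ \subseteq\ L(\phi)\ \subseteq\ \mathbf{S4.1}\oplus\mathsf{bd}_k .$$
Moreover, $\mathsf{bd}^*_n\in L(\phi)$.

The proof, in Appendix A.3, glues covers together along group faces. Under the Gödel translation, both bounds determine the intermediate logic of posets of depth at most $k$. So the intuitionistic fragment of $L(\phi)$ depends on $k$ alone.

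The next theorem shows that the bounds are sharp. It is proved in Appendix A.4.

**Theorem 4.2.** $L(p_x)=\mathbf{S4}\oplus\mathsf{bd}^*_n$, and this is the least logic of a positively introspective group. The logics $\mathbf{S4}\oplus\mathsf{bd}_k$ for $1\le k\le n$ and $\mathbf{S4.1}\oplus\mathsf{bd}_k$ for $1\le k\le n+1$ are also logics of groups.

In particular, the number of agents can be read off the unimodal logic of "those who have $p$".

## 5 Counting the Logics

The two bounds in Theorem 4.1 differ in whether every point must see an endpoint. For at most two agents, one further number accounts for this difference.

**Definition 5.1 (Shape).** The *shape* of a rooted preorder of finite depth is the pair $(k,j)$, where $k$ is its depth and $j$ is the largest depth of a point that sees no endpoint. If there is no such point, $j=0$. Shapes are ordered coordinatewise. Let $S_n$ be the set of shapes of rooted preorders validating $\mathsf{bd}^*_n$.

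From the meaning of $\mathsf{bd}^*_n$, we get
$$S_1=\{(1,0),(1,1),(2,0)\},\qquad S_2=S_1\cup\{(2,1),(2,2),(3,0),(3,1)\}.$$
For $D\subseteq S_n$, let $L_D$ be the logic of the finite rooted preorders that validate $\mathsf{bd}^*_n$ and have their shape in $D$.

**Theorem 5.2.** Let $n\le2$. The map $D\mapsto L_D$ is a bijection from the non-empty downward closed subsets of $S_n$ to the logics of positively introspective groups. There are exactly 4 such logics for $n=1$, and exactly 12 for $n=2$.

With a third agent, a two-element group face need not be a whole facet. The logic can then detect the length of a path of overlapping group faces that leads to a full facet.

**Theorem 5.3.** For $n\ge3$, there is an infinite strictly descending chain of logics of positively introspective groups, all containing $\mathsf{bd}_3$.

The proofs are in Appendices A.5 and A.6.

## 6 Arbitrary Groups

When $n=1$, every group face is empty or a whole facet. Every group is then positively introspective, so Theorem 5.2 lists all group logics. This changes with two agents.

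**Proposition 6.1.** For $n\ge2$, $\mathbf{KT}$ is a group logic, and there are infinitely many group logics.

*Proof.* We use the familiar device of alternating two $\mathbf{S5}$ agents (cf. [9]). Fix $a\ne b$, and let $\kappa=p_x\leftrightarrow(r_a\leftrightarrow r_b)$.

Take a finite rooted tree, give its root an extra parent, and color the nodes alternately by $a$ and $b$. For each original node $w$, make the edge $F_w$ from $w$ to its parent a facet. Let $p$ hold exactly at the $a$-vertices. Choose $r$ from the top down, so that the ends of $F_w$ agree on $r$ iff $w$ has color $a$. Then $F_w^\kappa=\{w\}$, so the $\kappa$-frame is the reflexive closure of the child relation. These frames are complete for $\mathbf{KT}$, so $L(\kappa)=\mathbf{KT}$.

Next, given predicates $r^1,\dots,r^k$, let the *rank* of a vertex be the largest $i$ such that it has $r^i$, or $0$ if there is none. Let $\lambda_k(x)$ say that no living agent outranks $x$. At each $R_{\lambda_k}$-step, either the group face stays the same, or the pair (top rank, group size) increases lexicographically. Hence shortest paths have at most $N=(k+1)n$ steps, and $\Box^Nq\to\Box^{N+1}q\in L(\lambda_k)$. A path with vertices of ranks $0,\dots,k$ refutes the corresponding formula for every $N\le k-2$. So infinitely many of the $L(\lambda_k)$ are distinct. $\Box$

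By the proof of Lemma 2.7, one can decide whether a given formula belongs to $L(\phi)$. Comparing two logics involves infinitely many such questions, but it can still be done.

**Theorem 6.2.** Given a finite set of agents and arbitrary groups $\phi,\psi$, it is decidable whether $L(\phi)\subseteq L(\psi)$.

The proof is in Appendix A.7. Taking $\psi=\kappa$, we can decide whether a group obeys any law beyond $\mathbf{KT}$.

## 7 Conclusion

We studied the modal logics of groups defined by open formulas. We characterized both forms of introspection, located the logics of positively introspective groups in $n+1$ intervals, and listed them for at most two agents. We also showed that inclusion between arbitrary group logics is decidable.

We have no explicit list in the cases with infinitely many logics. We do not know whether every group logic is finitely axiomatizable, or what the exact complexity of the inclusion problem is. Finally, our arguments rely on blowing up and gluing models. On classes that are not closed under these operations, such as the protocol complexes of a fixed model of computation, groups may obey further laws.

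## A Appendix

### A.1 Proof of Fact 2.3(ii)

Encode a simplicial model as a relational structure on its vertices, with unary relations for colors and predicates. For each non-empty $B\subseteq\mathbf A$, let $\mathrm{Fac}_B(\vec x_B)$, where $\vec x_B=(x_a)_{a\in B}$, list the facets with color set $B$. A guarded sentence $\mathrm{Simp}$ states that:

- some $\mathrm{Fac}_B$ is non-empty;
- in each facet tuple, $x_a$ has color $a$ and no other color;
- no proper subtuple of a facet tuple is a facet tuple.

Every model of $\mathrm{Simp}$ encodes a simplicial model once the elements in no facet are discarded.

Translate a normal form $\alpha$, evaluated at a facet with color set $B$, into a formula $\alpha^B(\vec x_B)$. The atomic and Boolean clauses are immediate. Let $(\mathsf K_A\alpha)^B$ be $\top$ if $A\not\subseteq B$, and otherwise
$$\bigwedge_{B'\supseteq A,\ B'\neq\emptyset}\forall\vec x_{B'\setminus A}\big(\mathrm{Fac}_{B'}(\vec x_{B'})\to\alpha^{B'}\big).$$
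This translation is guarded. The claim follows from first-order compactness, and from the decidability and finite model property of the guarded fragment [7]. $\Box$

### A.2 Proof of Lemma 2.7

(i) A formula valid on all $\phi$-frames has only valid $\phi$-instances.

Conversely, suppose $\theta(q_1,\dots,q_k)$ is refuted on $\mathfrak F_\phi(\mathcal C)$. Regard the valuation as a map $V$ from facets to $\mathbb Z_2^k$. Let the facets of $\mathcal C'$ be the graphs of the functions $h:G\to\mathbb Z_2^k$, for $G$ a facet of $\mathcal C$, such that
$$\sum_{v\in G}h(v)=V(G).$$
Colors and the predicates of $\phi$ are inherited along the projection $\pi$.

The projection is a cover. To see this, let $Y$ be a subset of a facet $F'$, and let $\pi[Y]\subseteq G$. If $\pi[Y]\ne G$, an unassigned vertex of $G$ can be used to correct the sum. If $\pi[Y]=G$, then $\pi[F']=G$ by maximality, and $F'$ is the required lift.

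Choose predicates $r^1,\dots,r^k$ not in $\phi$, and let $r^i$ hold at $(v,s)$ iff $s_i=1$. Let $\alpha_i$ say that an odd number of the sentences $r^i_a$, for $a\in\mathbf A$, are true. Then $\alpha_i$ holds at a facet iff $q_i$ holds at its projection. By Lemma 2.6, the *parity instance* $\theta(\alpha_1,\dots,\alpha_k)$ is refuted in $\mathcal C'$. Thus $\theta\notin L(\phi)$. By Fact 2.3, this instance is also refuted in a finite model, so $\theta$ is refuted on a finite $\phi$-frame.

(ii) Take a letter $q_u$ for each $u\in\mathfrak G$. Let $\delta$ be the conjunction of:

- "exactly one $q_u$ holds";
- $q_u\to\Diamond q_v$, whenever $u$ sees $v$;
- $q_u\to\neg\Diamond q_v$, whenever $u$ does not see $v$.

Fix $w\in\mathfrak G$. Each formula $q_w\wedge\bigwedge_{i\le m}\Box^i\delta$ is satisfiable on $\mathfrak G$, so its negation is not in $L(\phi)$. By the proof of (i), its parity instance is satisfiable. The substitution does not depend on $m$, so by compactness a single facet $F$ satisfies all these instances.

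On the subframe generated by $F$, send a facet to the unique $u$ such that the substitute of $q_u$ holds there. By $\delta$, this is a bounded morphism, and it sends $F$ to $w$. $\Box$

### A.3 Proof of Theorem 4.1

Throughout, $\phi$ is positively introspective. For a face $Y$ of a model, let $U(Y)$ be the set of facets $G$ with $G^\phi\not\subseteq Y$. By (1), this is a generated subframe.

**Lemma A.1 (Gluing).** Let $F$ be a non-full facet of $\mathcal C$, and let $\mathfrak G$ be a finite rooted preorder of depth at least 2. Suppose that for each $g$ outside the root cluster of $\mathfrak G$ we have:

- a cover $\mathcal C_g\to\mathcal C$ with a face $Y_g$ that projects onto $F^\phi$;
- a bounded morphism $f_g:U(Y_g)\to\mathfrak G$ that sends some facet containing $Y_g$ to $g$.

Then there are a cover $\mathcal C'\to\mathcal C$ and a bounded morphism $f:\mathfrak F_\phi(\mathcal C')\to\mathfrak G$ such that every root of $\mathfrak G$ is the image of a lift of $F$. In particular, $f$ is onto.

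*Proof.* For each such $g$ and each root $r$, take a copy $\mathcal C_{g,r}$ of $\mathcal C_g$, ignoring predicates not in $\phi$. Form $\mathcal C'$ by identifying all copies of the faces $Y_g$, color by color, into one face $Y$.

Since $F^\phi\subsetneq F$, no facet of a copy is contained in $Y$. So the facets of $\mathcal C'$ are the disjoint union of the facets of the copies. The projections combine into a cover, because every face lies in a copy and lifts can be chosen in that copy. By Lemma 2.6, gluing does not change group faces.

For a facet $G$ of $\mathcal C_{g,r}$, put
$$f(G)=\begin{cases}r&\text{if }G^\phi\subseteq Y,\\ f_g(G)&\text{otherwise.}\end{cases}$$
If $G^\phi\not\subseteq Y$, all successors of $G$ lie in the same copy and in $U(Y)$. There $f$ agrees with $f_g$, so the morphism condition holds at $G$.

If $G^\phi\subseteq Y$, then $f(G)$ sees all of $\mathfrak G$, and $G$ sees every facet containing $Y$. For each non-root $g'$, one of these facets is sent to $g'$, by hypothesis. For each root $r'$, the copy $\mathcal C_{g,r'}$ has a lift of $F$ containing $Y$. This lift has group face $Y$, so it is sent to $r'$. Hence $f[R_\phi(G)]$ is all of $\mathfrak G$. $\Box$

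**Lemma A.2.** Let $F_1<\dots<F_k$ in $\mathfrak F_\phi(\mathcal C)$. Let $\mathfrak G$ be a finite preorder with root $r$ and depth at most $k$, in which every point sees an endpoint. Then some cover $\mathcal C'\to\mathcal C$ has a bounded morphism $\mathfrak F_\phi(\mathcal C')\to\mathfrak G$ that sends a lift of $F_1$ to $r$.

*Proof.* Use induction on $k$. If $\mathfrak G$ has depth 1, it is a single point, and the constant map works.

Otherwise $k\ge2$, and $F_1$ is not full. For each $g$ outside the root cluster, apply the induction hypothesis to $F_2<\dots<F_k$ and the subframe generated by $g$. This gives a cover $\mathcal C_g$ and a bounded morphism that sends a lift $F_2'$ of $F_2$ to $g$. Let $Y_g$ be the part of $F'_2$ that projects onto $F_1^\phi$. Since $F_1^\phi\subsetneq F_2^\phi$, we have $F_2'\in U(Y_g)$. Restrict the morphism to $U(Y_g)$, and apply Lemma A.1. $\Box$

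We can now prove the theorem. By (1), a chain $F_0<\dots<F_n$ has $|F_n^\phi|\ge n$. So $F_n$ is full, and $\mathsf{bd}^*_n\in L(\phi)$.

Let $k\le n+1$ be the largest depth of a $\phi$-frame. Then $\mathbf{S4}\oplus\mathsf{bd}_k\subseteq L(\phi)$. By Lemma A.2, every finite rooted frame for $\mathbf{S4.1}\oplus\mathsf{bd}_k$ is a bounded morphic image of a $\phi$-frame. Segerberg's theorem then gives $L(\phi)\subseteq\mathbf{S4.1}\oplus\mathsf{bd}_k$.

Finally, $k$ is unique, because the $k$-point chain validates $\mathbf{S4.1}\oplus\mathsf{bd}_k$ and refutes $\mathsf{bd}_i$ for $i<k$. $\Box$

### A.4 Proof of Theorem 4.2

A *tree of clusters* is a finite rooted preorder whose clusters form a tree. Every finite rooted preorder is a bounded morphic image of one. To obtain it, take the strict chains of clusters starting at the root cluster, order them by extension, and place a copy of the last cluster at each chain. The projection preserves $<$, and a point is an endpoint iff its image is. So the tree inherits the validity of $\mathsf{bd}_k$, of $\mathsf{bd}^*_k$ and of $\mathbf{S4.1}$.

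**Lemma A.3.** Every tree of clusters validating $\mathsf{bd}^*_n$ is isomorphic to a $p_x$-frame in which all endpoints are full.

*Proof.* For the one-point tree, take a single vertex with $p$. Otherwise, let $\mathbf A=\{a_1,\dots,a_n\}$, and give the root cluster level 0. By $\mathsf{bd}^*_n$, all levels are at most $n$, and points of level $n$ are endpoints.

For each cluster of level $i\ge1$, create a vertex with color $a_i$ and with $p$. For a cluster $c$, let $Y_c$ be the set of these vertices along the branch up to and including $c$. Represent an endpoint in $c$ by $Y_c$. Represent any other point of $c$, of level $i$, by $Y_c$ together with a new vertex of color $a_{i+1}$ without $p$.

Each of these sets has a vertex that lies in no other, so they are the facets of a complex. A point of $c$ has group face $Y_c$, and (1) gives the isomorphism. $\Box$

Consequently, every finite rooted frame for $\mathbf{S4}\oplus\mathsf{bd}^*_n$ validates $L(p_x)$. Together with Segerberg's theorem and Theorem 4.1, this shows that $L(p_x)=\mathbf{S4}\oplus\mathsf{bd}^*_n$ and that this logic is least.

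For the remaining claims, associate with each sentence $\gamma$ the group
$$\phi_\gamma=p_x\vee\neg\mathsf K_\emptyset\gamma .$$
If $\gamma$ holds throughout a model, then $\phi_\gamma$ agrees with $p_x$ there. In any other model, all facets are full. So $\phi_\gamma$ is positively introspective.

Write $p!(A)$ for $p_x!(A)$. Besides the size of the group and the diamond of $R_{p_x}$, sentences can express the following properties of a facet in a $p_x$-frame.

| Property | Sentence |
|---|---|
| It is full | $\bigwedge_a(\mathsf e_a\to p_a)$ |
| Some strict successor satisfies $\alpha$ | $\bigvee_A\big(p!(A)\wedge\widehat{\mathsf K}_A(\neg p!(A)\wedge\alpha)\big)$ |
| Some predecessor with non-empty group satisfies $\alpha$ | $\bigvee_{A\ne\emptyset}\widehat{\mathsf K}_A(p!(A)\wedge\alpha)$ |

In particular, depth is expressible. For $k\le n$, let $\gamma$ say "the depth is at most $k$". For $k\le n+1$, let $\gamma'$ say "the depth is at most $k$, and some successor is full".

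All $\phi_\gamma$-frames validate $\mathbf{S4}\oplus\mathsf{bd}_k$, and all $\phi_{\gamma'}$-frames validate $\mathbf{S4.1}\oplus\mathsf{bd}_k$. Conversely, in the stated ranges of $k$, the trees of clusters for these logics validate $\mathsf{bd}^*_n$. By Lemma A.3, they are $\phi_\gamma$-frames and $\phi_{\gamma'}$-frames respectively. Segerberg's theorem completes the proof. $\Box$

### A.5 Proof of Theorem 5.2

Shapes cannot increase when we pass to a point-generated subframe or a bounded morphic image. For images, this is because strict chains lift and endpoints are sent to endpoints. Also, each member of $S_n$ is the shape of a tree of clusters validating $\mathsf{bd}^*_n$.

**Lemma A.4.** Let $n\le2$, and let $\phi$ be positively introspective. Let $\mathfrak G$ be a finite rooted preorder of shape $(k,j)$ validating $\mathsf{bd}^*_n$. If some finite rooted frame for $L(\phi)$ has shape at least $(k,j)$, then $\mathfrak G$ validates $L(\phi)$.

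*Proof.* By Lemma 2.7(ii), some facet $F$ of a model $\mathcal C$ generates a frame of shape at least $(k,j)$. If $j=0$, apply Lemma A.2.

Suppose $j\ge1$. Then $F$ sees a facet $H$ that lies in a final cluster and is not full. Let $m=|\mathfrak G|$. By Lemma 2.6, a lift of $H$ to $m\mathcal C$ lies in a final cluster $Q$ with at least $m$ points. If $k=1$, then $Q$ maps onto $\mathfrak G$, and we are done.

Suppose also $k\ge2$. Then $F<H$, so $F^\phi\subsetneq H^\phi\subsetneq H$. Since $n\le2$, we have $F^\phi=\emptyset$ and $|H^\phi|=1$. We apply Lemma A.1 with all $Y_g=\emptyset$. Let $U$ be the set of facets of $m\mathcal C$ with non-empty group, and let $g$ lie outside the root cluster of $\mathfrak G$. There are three cases.

*Case 1: $j=1$, and $g$ has depth 1.* Since $k>j$, the frame $\mathfrak G$ has an endpoint $e$. The group face of $Q$ is a singleton, so by (1) no point of $U\setminus Q$ sees $Q$. Let $f_g$ map $Q$ onto the cluster of $g$, and map $U\setminus Q$ to $e$.

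*Case 2: $j=1$, and $g$ has depth 2.* Then $k=3$, so there is a chain $F<F_1<F_2$. By $\mathsf{bd}^*_2$, all strict successors of $g$ are endpoints. Apply Lemma A.2 to $F_1<F_2$ and the subframe generated by $g$. Let $f_g$ be the restriction of the resulting morphism to the facets with non-empty group. These include the lifts of $F_1$.

*Case 3: $j=2$.* Then $\mathfrak G$ and the frame generated by $F$ both have shape $(2,2)$. The latter frame is all of $\mathfrak F_\phi(\mathcal C)$, so no facet of $\mathcal C$ or $m\mathcal C$ is full. Hence every non-empty group face is a singleton, and $U$ is a disjoint union of final clusters with at least $m$ points each. Let $f_g$ map each of them onto the cluster of $g$.

In each case $f_g$ is a bounded morphism with $g$ in its range. By Lemma A.1, $\mathfrak G$ is an image of a $\phi$-frame. $\Box$

Let $D(\phi)$ be the set of shapes of finite rooted frames for $L(\phi)$. By Theorem 4.1 and Lemma A.4, it is a non-empty downward closed subset of $S_n$. By the same results and Segerberg's theorem, $L(\phi)=L_{D(\phi)}$.

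Conversely, let $D\subseteq S_n$ be non-empty and downward closed. Let $\gamma$ say that the $p_x$-subframe generated by the current facet has its shape in $D$, where the shape is computed with "full facet" in place of "endpoint". This is expressible by Appendix A.4.

If $\gamma$ holds throughout $\mathcal C$, then it holds throughout $2\mathcal C$, where full facets and endpoints coincide. So all point-generated subframes of $\mathfrak F_{p_x}(2\mathcal C)$ have their shape in $D$. The same then holds for its image $\mathfrak F_{p_x}(\mathcal C)$. The remaining $\phi_\gamma$-frames contribute only the shape $(1,0)$, which is in $D$. Hence $D(\phi_\gamma)\subseteq D$, by Lemma 2.7(ii).

By Lemma A.3, every tree of clusters that validates $\mathsf{bd}^*_n$ and has its shape in $D$ is a $\phi_\gamma$-frame. So $D(\phi_\gamma)=D$. Thus $L_D$ is a group logic, and $D$ can be recovered from it.

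It remains to count the sets $D$. In $S_1$, the shapes $(1,1)$ and $(2,0)$ are independently optional, which gives 4 sets. In $S_2$, there are 2 sets without $(2,0)$, 4 with $(2,0)$ but without $(2,1)$, and 6 with $(2,1)$. This gives 12. $\Box$

### A.6 Proof of Theorem 5.3

The *upper part* of a rooted preorder is the complement of its root cluster. A *zigzag* is a path within the upper part, each step of which follows the relation or its converse. The *radius* of the preorder is the least $k$ such that every point of the upper part reaches an endpoint by a zigzag of at most $k$ steps. If there is no such $k$, the radius is infinite.

Using Appendix A.4, let $\gamma_k$ say the following:

- at most two agents have $p$;
- if some agent has $p$, then a full facet can be reached in at most $k$ forward or backward steps through facets with non-empty group.

Put $L_k=L(\phi_{\gamma_k})$. Then $\mathsf{bd}_3\in L_k$ and $L_{k+1}\subseteq L_k$.

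We claim that every finite rooted frame $\mathfrak G$ of depth 3 for $L_k$ has radius at most $k$. By Lemma 2.7(ii), $\mathfrak G$ is the image of the subframe generated by a facet $F$, which is sent to a root. Since $F$ has depth 3, the sentence $\gamma_k$ holds throughout its model, and the group at $F$ is empty. So the upper part of this subframe consists of all facets with non-empty group, and the subframe has radius at most $k$.

The morphism sends root cluster into root cluster. It also sends upper part into upper part, because depth cannot increase. Hence it maps upper part onto upper part, preserving zigzags and endpoints. This proves the claim.

Now fix three agents $a,b,c$, and let $m\ge1$. Take vertices $v_0,\dots,v_m$ with $p$, colored alternately by $a$ and $b$. Let $\mathcal C_m$ have the following facets, where each $\ast$ is a new $c$-vertex without $p$:

- one facet $\{\ast\}$;
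- one facet $\{v_i,\ast\}$ for each $0\le i\le m$;
- the facet $\{v_0,v_1\}$;
- two facets $\{v_i,v_{i+1},\ast\}$ for each $1\le i<m$.

Its $p_x$-frame is rooted and has depth 3. The only endpoint is the full facet $\{v_0,v_1\}$. The radius is $2m-1$, attained at $\{v_m,\ast\}$.

If $k\ge2m-1$, then $\gamma_k$ holds throughout $\mathcal C_m$, so this frame validates $L_k$. If $k<2m-1$, it does not, by the claim. Therefore $L_1\supsetneq L_3\supsetneq L_5\supsetneq\cdots$. $\Box$

### A.7 Proof of Theorem 6.2

The strategy is to describe, by a greatest fixpoint on a model $\mathcal D$, the points of $\mathfrak F_\psi(\mathcal D)$ that are reached by bounded morphisms from generated subframes of $\phi$-frames.

Let $\Sigma$ be a finite set of normal forms, closed under subsentences, that contains each $\mathsf e_a$ and a normal form of each $\langle x:=a\rangle\phi$. A *type* is the set of members of $\Sigma$ true at some facet of some model. The types can be computed by Fact 2.3. A type $\tau$ determines a set $\mathrm{al}(\tau)$ of living agents and a set $\mathrm{gr}(\tau)\subseteq\mathrm{al}(\tau)$ of agents satisfying $\phi$.

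A *state* is a pair $(\tau,d)$, where $d$ is a partial map from subsets of $\mathrm{al}(\tau)$ to subsets of $\mathbf A$ that is monotone on its domain. The state is *active* if this domain is non-empty. Informally, $d(B)$ records which vertices of the image facet are determined by the $B$-colored vertices of the source facet.

A *position* in $\mathcal D$ is a triple $z=(\tau,d,w)$, consisting of a state and a facet $w$ of $\mathcal D$, such that all values of $d$ are subsets of $\chi[w]$. If the state is active, we also require that the following values are defined and satisfy
$$d(\mathrm{al}(\tau))=\chi[w],\qquad d(\mathrm{gr}(\tau))=\chi[w^\psi]. \tag{2}$$

For positions $z=(\tau,d,w)$ and $z'=(\tau',d',w')$, write $z\approx_Az'$ if:

(i) $A\subseteq\mathrm{al}(\tau)\cap\mathrm{al}(\tau')$, and $\tau=\tau'$ whenever $A$ equals $\mathrm{al}(\tau)$ or $\mathrm{al}(\tau')$;

(ii) $\tau$ and $\tau'$ agree on all $p_a\in\Sigma$ with $a\in A$, and on all $\mathsf K_B\alpha\in\Sigma$ with $B\subseteq A$;

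(iii) for each $B\subseteq A$, either $d(B)$ and $d'(B)$ are both undefined, or $d(B)=d'(B)\subseteq\chi[w\cap w']$.

This is an equivalence relation on the positions with $A\subseteq\mathrm{al}(\tau)$. Moreover, $z\approx_Az'$ implies $z\approx_Bz'$ for $B\subseteq A$.

A set $Z$ of positions is *closed* if each $z=(\tau,d,w)\in Z$ satisfies:

(Z1) if $\mathsf K_A\alpha\in\Sigma\setminus\tau$, then some $z'\in Z$ has $z\approx_Az'$ and $\alpha\notin\tau'$;

(Z2) if $z$ is active and $w\mathrel{R_\psi}w'$, then some $z'\in Z$ with facet $w'$ has $z\approx_{\mathrm{gr}(\tau)}z'$.

**Lemma A.5.** $L(\phi)\subseteq L(\psi)$ iff every facet of every finite model $\mathcal D$ occurs in an active position of some closed set.

*Proof.* (⇒) Let $w_0$ be a facet of a finite model $\mathcal D$. The finite frame $\mathfrak F_\psi(2\mathcal D)$ validates $L(\phi)$. By Lemma 2.7(ii), there are a generated subframe $U$ of some $\mathfrak F_\phi(\mathcal C)$ and a bounded morphism $f:U\to\mathfrak F_\psi(2\mathcal D)$ whose range contains a lift of $w_0$.

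For a facet $F$ of $\mathcal C$ and $B\subseteq\chi[F]$, let $\mathrm{St}_B(F)$ be the set of facets $G$ with $B\subseteq\chi[F\cap G]$. If $\mathrm{St}_B(F)\subseteq U$, put
$$d_F(B)=\chi\Big[\bigcap_{G\in\mathrm{St}_B(F)}f(G)\Big].$$
Otherwise leave $d_F(B)$ undefined. Let $\tau_F$ be the type of $F$. Let $w_F$ be the projection of $f(F)$ to $\mathcal D$ if $F\in U$, and $w_0$ otherwise.

The map $d_F$ is monotone, its values are subsets of $\chi[w_F]$, and its domain is non-empty iff $F\in U$. For $F\in U$, the first equation of (2) holds because $\mathrm{St}_{\chi[F]}(F)=\{F\}$. The second holds because $f[R_\phi(F)]=R_\psi(f(F))$, whose intersection is $f(F)^\psi$ by Lemma 2.6(ii). So $z_F=(\tau_F,d_F,w_F)$ is a position.

Suppose $A\subseteq\chi[F\cap G]$. Then $\mathrm{St}_B(F)=\mathrm{St}_B(G)$ for all $B\subseteq A$, and $F=G$ if $A$ is the color set of either facet. Hence $z_F\approx_Az_G$. The set of all $z_F$ therefore satisfies (Z1) by the semantics, and (Z2) by the back condition for $F\mapsto w_F$ on $U$. It has an active position with facet $w_0$.

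(⇐) Let $Z$ be closed, with an active position $z_0$ whose facet is $w_0$. Build a tree whose nodes $u$ carry positions $z_u=(\tau_u,d_u,w_u)\in Z$, starting with $z_0$ at the root. For every $A\subsetneq\mathrm{al}(\tau_u)$ and every $z'\in Z$ with $z_u\approx_Az'$, give $u$ a child carrying $z'$, along an edge labeled $A$. By (i), we also have $A\subsetneq\mathrm{al}(\tau')$.

Give each node a set $F_u$ with one vertex of each color in $\mathrm{al}(\tau_u)$. Along an edge labeled $A$, the child shares its parent's $A$-colored vertices, and its other vertices are new. For $u\ne v$, the set $\chi[F_u\cap F_v]$ is the intersection of the labels on the path between them. So no $F_u$ is contained in another, and these sets are the facets of a complex. Furthermore,
$$A\subseteq\chi[F_u\cap F_v]\ \Longrightarrow\ z_u\approx_Az_v. \tag{3}$$
Let the $a$-vertex of $F_u$ have $p$ iff $p_a\in\tau_u$. This is well defined by (3).

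We show by induction that $F_u\Vdash\alpha$ iff $\alpha\in\tau_u$, for all $\alpha\in\Sigma$. Only the modal case needs an argument.

- Suppose $\mathsf K_A\alpha\in\tau_u$ and $A\subseteq\chi[F_u\cap F_v]$. By (3), $\mathsf K_A\alpha\in\tau_v$. Since $\tau_v$ is a type and $A\subseteq\mathrm{al}(\tau_v)$, we get $\alpha\in\tau_v$.
- Suppose $\mathsf K_A\alpha\notin\tau_u$, and take $z'$ from (Z1). If $A\subsetneq\mathrm{al}(\tau_u)$, the corresponding child refutes $\alpha$. Otherwise $\tau'=\tau_u$, so $F_u$ itself refutes $\alpha$.

In particular, $\chi[F_u^\phi]=\mathrm{gr}(\tau_u)$.

Now let $z_u$ be active, and put $A=\mathrm{gr}(\tau_u)$. If $F_u\mathrel{R_\phi}F_v$, then $z_u\approx_Az_v$ by (3). By (2) and (iii), $z_v$ is active and $w_u\mathrel{R_\psi}w_v$.

Conversely, let $w_u\mathrel{R_\psi}w'$. If $A\subsetneq\mathrm{al}(\tau_u)$, then (Z2) gives a child $v$ with $F_u\mathrel{R_\phi}F_v$ and $w_v=w'$. Otherwise, (2) gives $w_u^\psi=w_u$, so $w'=w_u$.

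Thus the active nodes form a generated subframe, on which $F_u\mapsto w_u$ is a bounded morphism. So $L(\phi)$ is valid at $w_0$. As $\mathcal D$ and $w_0$ were arbitrary, all finite $\psi$-frames validate $L(\phi)$. Lemma 2.7(i) gives $L(\phi)\subseteq L(\psi)$. $\Box$

It remains to decide the condition in Lemma A.5. Unions of closed sets are closed, so there is a largest closed set. For a state $s=(\tau,d)$, let $Z_s$ be the set of facets $w$ such that $(s,w)$ belongs to it. The family $(Z_s)$ is the greatest solution of a finite, computable, positive system of modal equations. The equation for $Z_s$ is the conjunction of three conditions.

- That $(s,w)$ is a position is expressed at $w$ by a Boolean combination of the sentences $\mathsf e_a$ and $\psi!(A)$.
- Fix $s$, $s'$ and $A$. For positions, the condition $(s,w)\approx_A(s',w')$ is either always false or equivalent to $A'\subseteq\chi[w\cap w']$, where $A'$ is the union of the defined values $d(B)$ with $B\subseteq A$. So (Z1) is a conjunction of disjunctions of formulas $\widehat{\mathsf K}_{A'}Z_{s'}$.
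- If $s$ is active and $A=\mathrm{gr}(\tau)$, then monotonicity and (2) give $A'=d(A)=\chi[w^\psi]$. So (Z2) has the form $\mathsf K_{d(A)}\bigvee_{s'}Z_{s'}$, where $s'$ ranges over the states that meet the requirements of $\approx_A$ not involving facets.

Apply the translation of Appendix A.1, with one fixpoint variable $Z_{s,B}(\vec x_B)$ for each state $s$ and color set $B$. All guards are atoms $\mathrm{Fac}_B$, and the equation for $Z_{s,B}$ has no free first-order variables besides $\vec x_B$. Replacing the simultaneous fixpoint by nested ones, in the usual way, gives formulas of guarded fixpoint logic.

By Lemma A.5, $L(\phi)\not\subseteq L(\psi)$ iff the sentence

> $\mathrm{Simp}$, and some facet belongs to no $Z_s$ with $s$ active

has a finite model. Finite satisfiability of guarded fixpoint sentences is decidable, by the main theorem of Bárány and Bojańczyk [1]. $\Box$
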